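# Rigidity and Flexibility of Exact Source–Channel Matching for Finite Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single time-invariant code, using a discrete memoryless channel once per source symbol, attains Shannon's limit exactly. The encoder may be causal with feedback and unbounded memory, or noncausal without feedback. The decoder sees all outputs.

Lossy transmission turns out to be rigid. Assume that the source is a finite Markov chain with positive transition probabilities, the distortion measure is finite, and the distortion is above its minimum. Assume also an algebraic condition on the channel, which holds for all binary-input channels, for $k$-ary symmetric channels and for almost every channel. Then each input of an exactly optimal code is a function of one source symbol, and both the symbol and the function are selected from what the decoder already knows. For a memoryless source with per-letter distortion, it follows that the limit is attained only if uncoded transmission attains it, unless the rate–distortion function is linear from the operating point to rate zero.

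Lossless transmission behaves in the opposite way. Over any channel, an irreducible aperiodic finite Markov source whose entropy rate *equals* the capacity can be sent with error probability zero by a stationary causal feedback code. Without feedback this is possible only if capacity is achieved by inputs that cannot be confused.

## I. Introduction

A sensor reporting over a noisy link runs one fixed rule for an indefinite time. Shannon's theorem bounds the distortion that such a rule can achieve. Two bodies of work address this bound from different starting points.

**Coding theorems**

- (a) apply to every source and channel;
- (b) mix many source symbols into each channel input;
- (c) approach the bound along a sequence of codes.

**Source–channel matching**

- (a) applies to special sources, channels and costs;
- (b) sends one source symbol at a time;
- (c) attains the bound with one code.

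Gorantla and Coleman [1] carried matching over to Markov sources and causal encoders with feedback. They study strategies
$$x_i=\bar e(w_i,z_{i-1}),\qquad z_i=\bar d(z_{i-1},y_i).$$
They show that if the outputs are i.i.d. and the decoder loses no information, such a strategy attains Shannon's limit for a suitable input cost and a suitable distortion $\rho(w_i,z_{i-1},z_i)$.

This is a sufficient condition, for codes of a prescribed form. It leaves open whether an encoder with more memory can attain the limit where these strategies cannot. There is reason to expect so. In Ornstein's isomorphism theorem [10], infinite memory turns approximate block codes into one exact code, with no slack in entropy. We show that this expectation is right for lossless transmission with feedback. For lossy transmission, under the assumptions listed in Section I-C, it is wrong.

### A. Example: A Biased Coin over a Binary Symmetric Channel

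Send i.i.d. Bernoulli($a$) bits over a binary symmetric channel with capacity $0<C<\log 2$. Let $h$ be the binary entropy, and let $a_0<1/2$ solve $h(a_0)=C$. For $a_0\le a\le 1/2$, Shannon's limit on the bit error rate is the $D\le a$ with $h(a)-h(D)=C$. Our results complete the following picture.

- At $a=1/2$, uncoded transmission attains the limit. This is classical.
- For $a_0<a<1/2$, no causal feedback code and no sliding-block code attains it, even with infinite memory.
- At $a=a_0$ the limit is $D=0$. A causal feedback code attains it, and no sliding-block code does.

### B. Related Work

Gastpar, Rimoldi and Vetterli [2] characterized the optimal single-letter codes. They also showed that a finite block code is exactly optimal only if a single-letter code is. That result is for memoryless sources without feedback, under invertibility assumptions on the channel and distortion matrices. Matching with feedback or memory is studied in [1], [3], [4]. More recently, [5] designs channels to match a given signalling rule, and [6] gives conditions for maximizing information about a real-valued message. We know of no earlier necessary condition on the form of an exactly optimal code with infinite memory.

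Sliding-block codes approach Shannon's limit [7]. They achieve error probability zero when the entropy rate is strictly below capacity [8], [9]. At equality, the results we know concern noiseless channels: Ornstein's theorem [10] and the one-sided codings of del Junco [11] and Propp [12]. Our lossless theorem treats equality for noisy channels.

Posterior matching [14], with dither in [15], [16], sends a message point with i.i.d. outputs. Guo and Kostina [17] determine the reliability function for streaming sources at rates below the limit.

We borrow several tools. The category argument for joinings is due to Burton and Rothstein [13] and was used for one-sided codes in [12]. Describing the decoder's residual uncertainty in later rounds is the principle of [18], and reusing a register of randomness is bits-back coding [19]. Lemma IV.3 is an analogue, for rate–distortion optimizers, of the Lanford–Ruelle theorem [23].

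### C. Paper Outline and Main Results

**Sections II and III** give the notation and the problem setup. All alphabets are finite.

**Section IV** considers Markov sources with positive transition probabilities, finite distortion measures, and distortions above the minimum. It shows that in a matched code:

- over any channel, a source symbol affects a bounded expected number of inputs;
- over an *atomic* channel (Definition IV.1), $X_t=f_t(W_{J_t})$, where the decoder knows $J_t$ and $f_t$ before time $t$.

So the single-symbol encoder assumed in [1] is necessary, up to the choice of which symbol is sent.

**Section V** specializes to memoryless sources and per-letter distortion. It shows that:

- over an atomic channel, Shannon's limit is attained if and only if a single-letter code attains it, unless the rate–distortion function is linear down to rate zero;
- over any channel, almost every source law has no matched code of positive rate.

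**Section VI** considers irreducible aperiodic Markov sources with entropy rate equal to capacity. It shows that:

- a causal feedback code achieves error probability zero over every channel;
- a sliding-block code can do so only if capacity is achieved by inputs with disjoint output supports.

**Section VII** gives examples and **Section VIII** concludes. The longer proofs of lemmas are in the appendices.

## II. Definitions and Notations

**Probabilistic notation**

- The alphabets $\mathsf W,\mathsf X,\mathsf Y,\mathsf Z$ are finite. Processes are indexed by $\mathbb Z$, and logarithms are natural.
- $W$ denotes a whole sequence. Its restrictions are written $W_{\le i}$, $W_i^j$, $W_\Lambda$ and so on, and $W^n=W_1^n$.
- A *finite modification* of a sequence changes finitely many coordinates.

**Known results**

- **(F1) Variational equations** [20]. Let $V$ be a finite random variable with full support, $d$ a finite distortion matrix, and $s\ge0$. There is a probability vector $r$ such that $\alpha(v)=\sum_z r(z)e^{-sd(v,z)}$ satisfies
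$$\min_{P_{Z|V}}\{I(V;Z)+s\,\mathbb E d(V,Z)\}=-\mathbb E\log\alpha(V),\qquad \sum_v \frac{P_V(v)e^{-sd(v,z)}}{\alpha(v)}\le1\ \text{ for all } z.$$
- **(F2) Coboundaries** [21]. If $(g_i)$ is stationary and $\sup_n\mathbb E|g_1+\dots+g_n|<\infty$, then $g_i=U_{i+1}-U_i$ for a stationary integrable sequence $(U_i)$ on the same measure-preserving system.
- **(F3) One-dimensional Gibbs measures** [22]. Suppose a law on $\mathsf W^{\mathbb Z}$ has single-site conditional probabilities proportional to $Q(u|w_{j-1})Q(w_{j+1}|u)\lambda_j(u)$. Suppose that $Q$ is positive and the $\lambda_j$ are uniformly bounded above and away from zero. Then every event invariant under finite modifications has probability $0$ or $1$.

## III. Problem Setup

**The source.** $W$ is a stationary, irreducible, aperiodic Markov chain with kernel $Q$, marginal $\pi$ and entropy rate $H$.

**The channel.** The channel $P(y|x)=P_x(y)$ is memoryless with capacity $C>0$. We merge inputs with identical rows. We use the standard fact that if $p$ achieves capacity and has output law $q$, then $D(P_x\|q)=C$ on the support of $p$.

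**The code.** A *code* is a stationary process of one of two kinds.

- A *causal code* has a state $S_i$ common to both ends. It takes values in an arbitrary Borel space and is a fixed function of $(S_{i-1},Y_i)$. Put $\mathcal O_i=\sigma(S_{\le i},Y_{\le i})$. The input $X_i$ is a time-invariant function of $(W_{\le i},S_{<i},Y_{<i})$, and
$$\mathbb P(W_{i+1}=w\mid W_{\le i},\mathcal O_i)=Q(w|W_i),\qquad \mathbb P(Y_i=y\mid W_{\le i},\mathcal O_{i-1})=P(y|X_i).\tag{1}$$
- In a *sliding-block code*, $S$ is trivial and $X_i$ is a time-invariant function of the whole sequence $W$. Given $W$, the $Y_i$ are independent with laws $P_{X_i}$.

In both cases $\mathbb P(Y_i=y\mid W,\mathcal O_{i-1})=P(y|X_i)$. The reproduction $Z_i$ is any time-invariant function of the whole observation $O=(S,Y)$.

The state may store shared randomness or a clock. So causal codes include the stationary Markov strategies of [1] in steady state. They also include block feedback codes, run with a delay of one block and a uniform phase.

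**The distortion.** Let $\rho:\mathsf W\times\mathsf Z\times\mathsf Z\to[0,\rho_{\max}]$, and put $\rho_n(w^n,z_0^n)=\sum_{i=1}^n\rho(w_i,z_{i-1},z_i)$. The distortion of a code is $D=\mathbb E\rho(W_0,Z_{-1},Z_0)$. Define
$$L_n(s)=\min_{P_{Z_0^n|W^n}}\{I(W^n;Z_0^n)+s\,\mathbb E\rho_n\}.$$
Concatenating test channels shows that $L_n(s)+s\rho_{\max}$ is subadditive. Hence $L(s)=\lim L_n(s)/n$ exists, and
$$L_n(s)\ge nL(s)-s\rho_{\max}.\tag{2}$$
The rate–distortion function, in Lagrangian form, is
$$R(D)=\sup_{s\ge0}\,[L(s)-sD].$$
Let $D_{\min}=\inf\{D:R(D)<\infty\}$. For $D>D_{\min}$ the supremum is attained, because $L$ is continuous and $L(s)-sD\to-\infty$.

**The converse.** Define
$$\bar I=H-H(W_0\mid W_{<0},O),\qquad \mathcal T_t=\bigcap_n\big(\sigma(W_{\le -n})\vee\mathcal O_{t-1}\big).$$

**Lemma III.1.** *Every code satisfies $R(D)\le\bar I\le I(X_0;Y_0)\le C$. If $\bar I=I(X_0;Y_0)$, then $Y$ is i.i.d. If in addition the code is causal, then $Y_t$ is independent of $\mathcal T_t$.*

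The proof is in Appendix A.

**Definition III.2.** A code *attains Shannon's limit* if $R(D)=C$. It is *matched* if $R(D)=I(X_0;Y_0)$.

A code that attains Shannon's limit is matched. The same holds if $C$ is replaced by a capacity–cost function evaluated at the code's mean input cost. So our results on matched codes apply for every input cost.

## IV. Main Structural Results

Throughout Sections IV and V we assume:

**(A)** All entries of $Q$ are positive, the code is matched, and $D>D_{\min}$.

We fix $s$ with $R(D)=L(s)-sD$.

The idea of the proof is as follows. An input that depends on two source symbols creates a random interaction between them in the decoder's belief. Optimality forces the final interaction to be independent of the channel noise. It also limits the number of channel uses available for repairing the interaction. Over the following channels, no repair can succeed with probability one.

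**Definition IV.1.** Let $\Gamma$ be the multiplicative group generated by the nonzero entries of $P$. A quadruple $(a,b,c,d)$ of inputs with a common output support is *nontrivial* if $\{a,d\}\ne\{b,c\}$. The channel is *atomic* if there is a homomorphism $\varphi:\Gamma\to(\mathbb R,+)$ such that, for every nontrivial quadruple, the function
$$y\mapsto\varphi\left(\frac{P_a(y)P_d(y)}{P_b(y)P_c(y)}\right)\tag{3}$$
takes both positive and negative values on that support.

**Lemma IV.2.** *Binary-input channels and $k$-ary symmetric channels are atomic. For fixed alphabets, Lebesgue-almost every channel is atomic.*

*Proof.* In the first two cases take $\varphi=\log$. With two inputs, the ratio in (3) is a nonzero power of $P_0/P_1$, which takes values on both sides of $1$. For a $k$-ary symmetric channel with positive entries, (3) is a nonzero multiple of $1_a+1_d-1_b-1_c$, a nonzero function with sum zero. If a $k$-ary symmetric channel has a zero entry, it has no nontrivial quadruples.

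The entries of almost every channel are positive and multiplicatively independent, since each of the countably many possible relations defines a null set. We may then prescribe the array $\varphi(P_x(y))$ freely. Choose it generically among arrays with zero row sums. Then (3) has sum zero and is not identically zero. ∎

The next lemma is the infinite-horizon form of the variational equations. For a finite set $\Lambda\subset\mathbb Z$, let $\nu_\infty$ be the conditional law of $W_\Lambda$ given $(W_{\Lambda^c},O)$.

**Lemma IV.3.** *Under (A), there is $\eta>0$ such that for every finite $\Lambda$ and all $u,v\in\mathsf W^\Lambda$:*

(a) *$\nu_\infty(u)\ge\eta^{|\Lambda|}$ almost surely;*

(b) *the random variable*
$$G_{u,v}=\log\frac{\nu_\infty(u)}{\nu_\infty(v)}+s\sum_{j\in\Lambda}\big[\rho(u_j,Z_{j-1},Z_j)-\rho(v_j,Z_{j-1},Z_j)\big]$$
*is almost surely a function of $W_{\Lambda^c}$ alone.*

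The proof is in Appendix B. By (a), a property of $(W,O)$ that holds almost surely also holds almost surely for all finite modifications of $W$, with $O$ kept fixed.

We now follow the belief through time. Let $\mathcal G_t=\sigma(W_{\Lambda^c})\vee\mathcal O_t$, and let $\nu_t$ be the conditional law of $W_\Lambda$ given $\mathcal G_t$. Let $\xi_t(u)$ be the value of the encoder at time $t$ when $W_\Lambda$ is replaced by $u$ and its other arguments are unchanged. The map $\xi_t$ is $\mathcal G_{t-1}$-measurable. Call $t$ *active* if $\xi_t$ is not constant.

**Lemma IV.4.** *Under (A), for any channel and any finite $\Lambda$, the following hold almost surely.*

(a) *For each $t$, the inputs $\xi_t(u)$ have a common output support.*

(b) *Given $\mathcal G_t$, the expected number of active times after $t$ is at most a constant $N_\Lambda$. In particular, only finitely many times are active.*

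(c) *For $t\le\infty$,*
$$\nu_t(u)\propto\mathbb P(W_\Lambda=u\mid W_{\Lambda^c})\prod_{\text{active } i\le t}P(Y_i|\xi_i(u)).$$

*Proof.* We have $\nu_t=\mathbb E[\nu_\infty|\mathcal G_t]\ge\eta^{|\Lambda|}$, and Bayes' rule gives
$$\nu_t(u)\propto\nu_{t-1}(u)\,P(Y_t|\xi_t(u)).\tag{4}$$
An output that is possible under $\xi_t(u)$ but not under $\xi_t(v)$ would occur with positive probability and make $\nu_t(v)=0$. This proves (a).

The conditional expected decrease in the entropy of $\nu$ at time $t$ is the mutual information between $u\sim\nu_{t-1}$ and $y\sim P_{\xi_t(u)}$. The rows of $P$ are distinct and $\nu_{t-1}\ge\eta^{|\Lambda|}$. So at an active time this information is at least a constant $c>0$. This gives (b) with $N_\Lambda=|\Lambda|\log|\mathsf W|/c$. Letting $t\to-\infty$ bounds the expected total number of active times.

For a causal code, (1) gives $\nu_t=\mathbb P(W_\Lambda=\cdot\,|W_{\Lambda^c})$ when $t<\min\Lambda$, and (c) follows from (4). For a sliding-block code, the active times are determined by $W_{\Lambda^c}$. Given $W_{\Lambda^c}$, the outputs at the other times are independent of $W_\Lambda$. So (c) is again Bayes' rule. ∎

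**Lemma IV.5.** *Assume (A) and let the channel be atomic. Let $\Lambda=\{j,k\}$ and $u,u',v,v'\in\mathsf W$. Almost surely, the quadruple*
$$\big(\xi_t(u,v),\ \xi_t(u',v),\ \xi_t(u,v'),\ \xi_t(u',v')\big)$$
*is trivial for every $t$.*

*Proof.* Call $t$ *bad* if the quadruple is nontrivial. Bad times are active, and whether $t$ is bad is $\mathcal G_{t-1}$-measurable. Put
$$\kappa_t=\frac{\nu_t(u,v)\,\nu_t(u',v')}{\nu_t(u',v)\,\nu_t(u,v')}.$$
By (4), $\kappa_t/\kappa_{t-1}$ is the ratio in (3), evaluated at $Y_t$. It equals $1$ unless $t$ is bad.

The distortion terms in Lemma IV.3(b) cancel in this cross ratio, so $\kappa_\infty$ is a function of $W_{\Lambda^c}$. There are finitely many bad times, so $\kappa_t/\kappa_\infty\in\Gamma$. Therefore
$$m_t=\varphi(\kappa_t/\kappa_\infty)$$
is well defined, is $\mathcal G_t$-measurable, and vanishes for all large $t$.

Let $B$ bound the absolute value of (3). Then $|m_t|$ is at most $B$ times the number of active times after $t$. Taking conditional expectations given $\mathcal G_t$ yields
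$$|m_t|\le BN_\Lambda.\tag{5}$$

By atomicity there is $\delta>0$ such that, at each bad time, $m$ increases by at least $\delta$ with conditional probability at least $\delta$. It also decreases by at least $\delta$ with conditional probability at least $\delta$.

Suppose $\mathbb P(m_t>0)>0$. On this event there is a later bad time, because $m$ ends at zero. At the first such time, $m$ increases by at least $\delta$ with conditional probability at least $\delta$. It is then still positive, so the argument repeats. Hence $m$ exceeds $BN_\Lambda$ with positive probability, contradicting (5).

The case $m_t<0$ is symmetric. So $m$ is identically zero. A bad time would move $m$ with positive probability, so almost surely there is none. ∎

We can now prove the main theorem of this section.

**Theorem IV.6.** *Let the source have positive transition probabilities, let $\rho$ be finite, and let the channel be atomic. Consider a matched code with $D>D_{\min}$.*

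(a) *If the code is causal, there are $\mathcal O_{t-1}$-measurable indices $J_t\le t$ and maps $f_t:\mathsf W\to\mathsf X$ such that $X_t=f_t(W_{J_t})$ almost surely.*

(b) *If it is a sliding-block code, then $X_t=f(W_{t+k})$ almost surely, for a fixed map $f$ and a fixed integer $k$.*

*Proof.* **Step 1: one coordinate at a time.** Fix a typical $(W,O)$ and a time $t$. Regard the encoder as a function $x(w)$ on the finite modifications $w$ of $W$. The conclusion of Lemma IV.5 holds at all of them.

Suppose that, at some $w$, changing coordinate $j$ from $u$ to $u'$ changes $x$ from $a$ to $b\ne a$. Change any other coordinate, and call the two new values $c$ and $d$. Since $\{a,d\}=\{b,c\}$ and $a\neq b$, we get $c=a$ and $d=b$. By induction, $x=a$ whenever $w_j=u$, and $x=b$ whenever $w_j=u'$. The value at any third symbol differs from $a$ or from $b$, so the same argument applies to it.

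Hence $x(w)=f_t(w_{J_t})$ on the whole class, with $J_t=j$. If $x$ is constant, we set $J_t=t$ and let $f_t$ be that constant. The pair $(J_t,f_t)$ is invariant under finite modifications of $W$.

For a sliding-block code this pair is a function of $W$. It is constant by (F3), and stationarity gives (b). For a causal code the pair is $\mathcal T_t$-measurable. It remains to show that $\mathcal T_t=\mathcal O_{t-1}$ up to null sets.

**Step 2: the posterior has a trivial tail.** By Lemma IV.4(c) with $\Lambda=\{j\}$,
$$\mathbb P(W_j=u\mid W_{\ne j},O)\propto Q(u|W_{j-1})\,Q(W_{j+1}|u)\,\lambda_j(u).$$
Here $\lambda_j(u)$ is the product of $P(Y_t|f_t(u))$ over the finitely many $t$ with $J_t=j$ and $f_t$ nonconstant. It is invariant under finite modifications of $W$.

By Lemma IV.3(b), the normalization of the vector $\lambda_j(\cdot)e^{s\rho(\cdot,Z_{j-1},Z_j)}$ is a function of $W$. It is also invariant under finite modifications. By (F3) and stationarity it equals a fixed positive vector $\gamma$. Thus
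$$\lambda_j\propto\gamma\,e^{-s\rho(\cdot,Z_{j-1},Z_j)},$$
which is determined by $O$.

So (F3) applies to the conditional law of $W$ given $O$. Every event in $\mathcal T_t$ therefore has conditional probability $0$ or $1$ given $O$.

**Step 3: the future outputs do not help.** By Lemma III.1, each $Y_i$ is independent of $\mathcal T_i$. For $i\ge t$, the $\sigma$-field $\mathcal T_i$ contains $\mathcal T_t$ and $\sigma(Y_t^{i-1})$. So $Y_{\ge t}$ is independent of $\mathcal T_t$.

Also $\sigma(O)=\mathcal O_{t-1}\vee\sigma(Y_{\ge t})$ and $\mathcal O_{t-1}\subset\mathcal T_t$. For $A\in\mathcal T_t$, Step 2 now gives
$$1_A=\mathbb P(A\mid\mathcal O_{t-1},Y_{\ge t})=\mathbb P(A\mid\mathcal O_{t-1}).$$
This proves (a). ∎

## V. Exact Matching for Memoryless Sources

In this section $W$ is i.i.d. with full support, and the distortion $\rho(w_i,z_i)$ is per-letter. Then $L_n=nL_1$. Let $\alpha$ be given by (F1) for one letter, and put
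$$b(w|z)=\frac{\pi(w)e^{-s\rho(w,z)}}{\alpha(w)},\qquad D_{\max}=\min_z\mathbb E\rho(W_0,z).$$

Under (A), the variable $F=\log[\mathbb P(W_0|W_{<0},O)/b(W_0|Z_0)]$ has mean $\bar I+sD-L(s)=0$. By (F1), $\mathbb Ee^{-F}\le1$. So $F=0$ almost surely. Together with Lemma IV.3(a), this shows that
$$\text{given } O,\ \text{the } W_j \text{ are independent with laws } b(\cdot|Z_j).\tag{6}$$

**Theorem V.1.** *Let the source be memoryless with full support, the distortion finite and per-letter, and the channel atomic. Suppose $R(D)=C$, $D>D_{\min}$, and $R$ is not linear on $[D,D_{\max}]$. Then a causal or sliding-block code has distortion $D$ if and only if some single-letter code $X_i=f(W_i)$, $Z_i=g(Y_i)$ does.*

*Proof.* A single-letter code is causal, so only one direction needs proof. Take a code with distortion $D$. It satisfies (A), the law of $X_0$ achieves capacity, and $s>0$.

Let $M_j$ be the number of times $t$ with $J_t=j$ and $f_t$ nonconstant. By stationarity,
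$$\mathbb EM_0=\mathbb P(f_0\text{ is nonconstant})\le1.$$

Suppose $\mathbb P(M_0=0)>0$. Then Lemma IV.4(c) and (6) give $b(\cdot|z)=\pi$ for some $z$. So $\alpha=e^{-s\rho(\cdot,z)}$ and $L(s)\ge sD_{\max}$. The reverse inequality always holds. The supporting line of $R$ at $D$ therefore passes through $(D_{\max},0)$, and convexity makes $R$ linear on $[D,D_{\max}]$. This was excluded. Hence $M_j=1$ almost surely for every $j$.

Choose $j$ and a nonconstant $f$ such that the event $\{J_0=j,\ f_0=f\}\in\mathcal O_{-1}$ has positive probability. On this event, $0$ is the only active time for $\{j\}$. By Lemma IV.4(c), $W_j$ has law $\pi$ given $\mathcal O_{-1}$ there. Since $Y_0\sim q$ is independent of $\mathcal O_{-1}$, we get $\sum_w\pi(w)P(y|f(w))=q(y)$.

Every $y$ with $q(y)>0$ occurs on this event with positive probability. So Lemma IV.4(c) and (6) provide a letter $g(y)$ with
$$\frac{\pi(w)P(y|f(w))}{q(y)}=b(w|g(y))\quad\text{for all } w.$$
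Divide by $\pi(w)$, take logarithms, and average under $\pi(w)P(y|f(w))$. The left side gives $C$, because each $f(w)$ lies in the support of $X_0$. The right side gives $L(s)-sD'$, where $D'$ is the distortion of $(f,g)$. Since $C=L(s)-sD$, we have $D'=D$. ∎

Without atomicity, exact matching is still exceptional.

**Theorem V.2.** *Fix any channel and any finite per-letter distortion. Consider the full-support memoryless laws $\pi$ that admit a matched causal or sliding-block code with $D>D_{\min}$ and $R(D)>0$. They lie in a countable union of hyperplane sections of the simplex, and so form a null set.*

*Proof.* Since $\bar I>0$, two different posteriors $b(\cdot|z)$ and $b(\cdot|z')$ occur with positive probability. By (6) and Lemma IV.4(c), the vectors $b(\cdot|z)/\pi$ and $b(\cdot|z')/\pi$ are proportional to vectors $\gamma,\gamma'\in\Gamma^{\mathsf W}$.

Their quotient $e^{s[\rho(\cdot,z')-\rho(\cdot,z)]}$ is not constant, and its coordinate ratios lie in the countable group $\Gamma$. So $s$ lies in a countable set that does not depend on $\pi$. Both posteriors sum to one, so
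$$\sum_w\pi(w)\gamma(w)\big(1-e^{s[\rho(w,z)-\rho(w,z')]}\big)=0.$$
This is one of countably many nonzero homogeneous linear equations in $\pi$. ∎

## VI. Error-Free Transmission at Capacity

Rigidity came from Lemma IV.3(a): at finite slope, the decoder must never become too confident. Lossless transmission has no such restriction. In this section $Q$ may have zero entries and the channel is arbitrary.

Write the channel as $Y_i=N_i(X_i)$, where the $N_i:\mathsf X\to\mathsf Y$ are i.i.d. random maps independent of the source.

**Theorem VI.1.** *Let $W$ be an irreducible aperiodic finite Markov chain with $H=C$.*

(a) *There is a causal code with trivial state $S$ in which $W_0$ is almost surely a function of $Y$. It can be realized so that $X_i$ is also a function of $(W_{\le i},N_{<i})$. Thus the loop uses no randomness besides the source and the channel noise.*

(b) *If $W_0$ is almost surely a function of $Y$ in some sliding-block code, then $C=\log k$ and the channel has $k$ inputs with pairwise disjoint output supports.*

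Fix a capacity-achieving law $p$ with output law $q$. Let $\mathcal M$ be the set of stationary laws of $(W,X,Y)$, with $X_i$ in the support of $p$, that satisfy:

- **(M1)** given $(W,X,Y)_{\le0}$, the law of $W_1$ is $Q(\cdot|W_0)$;
- **(M2)** given $(W,X,Y)_{\le0}$, $W_1$ and $X_1$, the law of $Y_1$ is $P_{X_1}$;
- **(M3)** $Y$ is i.i.d. with law $q$.

These are the randomized causal encoders that satisfy the output condition of [1]. The conditions are linear equations in cylinder probabilities, so $\mathcal M$ is compact and metrizable in the weak topology. It contains the *idle* encoder, which sends i.i.d. inputs with law $p$, independent of the source.

We adjoin the noise by drawing each $N_i$ independently, conditioned on $N_i(X_i)=Y_i$. By (M1) and (M2), $N$ is then i.i.d. and independent of $W$. The joint law depends continuously on the element of $\mathcal M$.

We will show that a generic element of $\mathcal M$ proves (a). A *frame* is a causal feedback strategy for times $1,\dots,T$. At time $i$ it may use $W_0^i$, $Y^{i-1}$ and private randomness.

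**Lemma VI.2.** *Let $H=C$, $\mu\in\mathcal M$, $\epsilon>0$ and $r\ge1$. There is a frame such that, for every value of $W_0$, the outputs $Y^T$ are i.i.d. with law $q$, and at least $(1-\epsilon)T$ positions $i$ have the following properties.*

(i) *The window $(W,X,Y)_i^{i+r-1}$ lies in the frame, and its law is within $\epsilon$ of its law under $\mu$ in total variation.*

(ii) *$X_i$ can be guessed from $(W_0^i,Y^{i-1})$, and also from $(W_0^i,N^{i-1})$, with error probability at most $\epsilon$.*

(iii) *$W_i$ can be guessed from $Y^T$ with error probability at most $\epsilon$.*

The proof is in Appendix C.

*Proof of Theorem VI.1.* (a) Define on $\mathcal M$
$$\Phi_1=H(X_0|W_{\le0},Y_{<0}),\qquad\Phi_2=H(X_0|W_{\le0},N_{<0}),\qquad\Phi_3=H(W_0|Y).$$
Each is an infimum of continuous functions, so each set $\{\Phi_k<\delta\}$ is open. We show that each is dense. Baire's theorem then gives a law with $\Phi_1=\Phi_2=\Phi_3=0$, which is the required code.

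Fix $\mu,\epsilon,r$ and take the frame of Lemma VI.2. Choose a *marker*, a word with positive probability at most $\epsilon/(T+1)$. It is a word of $W$ when $k\in\{1,2\}$, and a word of $Y$ when $k=3$.

Start the system at time $0$. Let $\tau(t)$ be the last time at most $t$ at which a marker ended, or $0$ if there was none. Launch a frame on $(t,t+T]$, with fresh private randomness, whenever $t-\tau(t)\in\{T,2T,\dots\}$. Outside frames, stay idle.

Two launches are at least $T$ apart, so frames do not overlap. A time $t$ with $t-\tau(t)>T$ lies in a frame. So the long-run fraction of time outside frames is at most $\epsilon$.

Each frame, and each idle step outside frames, has i.i.d. outputs with law $q$ given the entire past at its start. Hence $Y$ is i.i.d. Conditions (M1) and (M2) hold at every time. So any weak limit point $\mu'$ of the time-averaged laws lies in $\mathcal M$. By (i), its $r$-dimensional marginal is within $3\epsilon$ of that of $\mu$.

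Except with probability $\epsilon$, the position of a time within its frame can be read from a fixed finite window of the past of the sequence carrying the markers. So (ii) or (iii) gives a guess that uses finitely many of the conditioning variables in $\Phi_k$ and has time-averaged error at most $4\epsilon$. This bound passes to $\mu'$. By Fano's inequality, $\Phi_k(\mu')<\delta$ when $\epsilon$ is small. This proves density.

(b) Here $\bar I=C$. By Lemma III.1, $Y$ is i.i.d. with law $q$ and the law of $X_0$ achieves capacity.

Let $\beta$ be the conditional law of $X_0$ given $Y_{\ne0}$. Without feedback, the law of $Y_0$ given $(X_0,Y_{\ne0})$ is $P_{X_0}$. Since $Y_0$ is independent of $Y_{\ne0}$, the law $\beta$ has output law $q$. It is supported on inputs with $D(P_x\|q)=C$, so it achieves capacity.

Now $X_0$ is a function of $W$, and hence of $Y$. So $Y_0$ determines $X_0$ under $\beta$, and the $k$ inputs in the support of $\beta$ have disjoint output supports. Therefore $C=H(\beta)\le\log k\le C$. ∎

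## VII. Examples

### A. Erasure, Z and Noiseless Channels

Suppose no two inputs have the same output support. Such a channel is atomic, since it has no nontrivial quadruples.

Under (A), Lemma IV.4(a) and Theorem IV.6 make $X_t$ measurable with respect to $\mathcal O_{t-1}$. Since $Y_t$ is independent of $\mathcal O_{t-1}$, we get $R(D)=I(X_0;Y_0)=0$. So over these channels, no code attains Shannon's limit for a positive Markov source, a finite distortion measure and $D>D_{\min}$.

For the noiseless channel, this says that no sliding-block source code achieves the distortion–rate function of such a source above $D_{\min}$. The queue and trapdoor examples of [1] also use channels with distinct supports. They lie outside our hypotheses, since they have counting sources and infinite distortion values.

### B. A Matched Feedback Code for a Markov Source

The map $f_t$ in Theorem IV.6(a) can depend on the feedback. Let $W$ be a binary chain that flips with probability $\theta$, and let $0<\theta,\delta<1/2$. Take independent $Y\sim q=\mathrm{Bern}(\theta)$ and $E\sim\mathrm{Bern}(\delta)$. Put $X=Y\oplus E$, and let the channel be the conditional law of $Y$ given $X$.

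Use the strategy of [1, Example 2] over the binary field:
$$X_i=W_i\oplus Z_{i-1},\qquad Z_i=Z_{i-1}\oplus Y_i,\qquad S_i=Z_i.$$
In steady state, $W_i\oplus Z_i$ is $\mathrm{Bern}(\delta)$ and independent of $\mathcal O_i$, and $Y_i\sim q$ is independent of $\mathcal O_{i-1}$. As in [1], put
$$\rho(w,z,z')=c-\log\frac{P(z\oplus z'|w\oplus z)}{q(z\oplus z')},$$
with $c$ large enough that $\rho\ge0$. Then $D=c-I(X;Y)$.

For every $z_0^n$ we have $\sum_{w^n}\mathbb P(w^n|z_0)e^{-\rho_n}=e^{-nc}$, and the ratio $\mathbb P(w^n)/\mathbb P(w^n|z_0)$ is bounded. Jensen's inequality gives $L_n(1)\ge nc-O(1)$. So $R(D)\ge I(X;Y)$ and the code is matched. The choice $Z=W$ has strictly smaller distortion, so $D>D_{\min}$.

### C. Parallel Channels

Theorem IV.6 needs some condition on the channel. Let $W_i=(A_i,B_i)$ be i.i.d. pairs of independent fair bits, with Hamming distortion on each bit. Use two identical binary symmetric channels in parallel. The encoder $X_i=(A_i,B_{i-1})$ attains Shannon's limit, and it depends on two source symbols.

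## VIII. Discussion and Conclusion

The matching conditions of [1] and [2] look like properties of unusually simple codes. Under the hypotheses of Theorem IV.6, exact optimality forces that simplicity. Memory and feedback can only choose which symbol to send and how to label it. For lossless transmission with feedback, equality of entropy rate and capacity is enough, and a generic encoder with i.i.d. capacity-achieving outputs is error-free.

Several questions remain open.

- We have not classified matched codes over non-atomic channels.
- We have not determined which sources with memory admit a matched code of the form in Theorem IV.6.
- Infinite distortion values are not covered. Neither is the endpoint $D=D_{\min}$, apart from the lossless case.
- Theorem VI.1 is an existence result. The error probability of the best decoder tends to zero as its delay grows, but we give no rate.

## Appendix A: Proof of Lemma III.1

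For a causal code, $H(W_0|W_{<0},\mathcal O_{-1})=H$ by (1). The chain rule and stationarity give
$$\begin{aligned}\bar I&=\sum_{t\ge0}I(W_0;Y_t\mid W_{<0},\mathcal O_{t-1})=\sum_{t\ge0}I(W_{-t};Y_0\mid W_{<-t},\mathcal O_{-1})\\&=H(Y_0|\mathcal T_0)-H(Y_0|X_0).\end{aligned}$$
The last step follows by telescoping and reverse martingale convergence.

For a sliding-block code, Pinsker's formula [24] expresses the entropy rate of $(W,Y)$ in two ways:
$$H+H(Y_0|Y_{<0},W)=H(Y_0|Y_{<0})+H(W_0|W_{<0},Y).$$
So $\bar I=H(Y_0|Y_{<0})-H(Y_0|X_0)$. In both cases $\bar I\le I(X_0;Y_0)$, and equality gives the stated independence.

Now fix $s\ge0$, and let $\alpha_n$ be given by (F1) for $(W^n,\rho_n)$. Put
$$b_n(w^n|z_0^n)=\frac{\mathbb P(w^n)e^{-s\rho_n(w^n,z_0^n)}}{\alpha_n(w^n)},\qquad F_n=\log\frac{\mathbb P(W^n\mid W_{\le0},O)}{b_n(W^n|Z_0^n)}.$$
By (F1), $\mathbb Ee^{-F_n}\le1$. Jensen's inequality and (2) then give
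$$\begin{aligned}0\le\mathbb EF_n&=-n(H-\bar I)+H(W^n)+snD-L_n(s)\\&\le n\big(\bar I+sD-L(s)\big)+K,\end{aligned}\tag{7}$$
where $K=\log|\mathsf W|+s\rho_{\max}$. Letting $n\to\infty$ shows that $L(s)-sD\le\bar I$ for every $s$. Hence $R(D)\le\bar I$. ∎

## Appendix B: Proof of Lemma IV.3

Under (A) we have $\bar I+sD=L(s)$. So (7) and $\mathbb Ee^{-F_n}\le1$ give
$$\mathbb EF_n\le K,\qquad\mathbb E|F_n|\le K+2\quad\text{for all } n.\tag{8}$$

**Part (a).** Let $\tilde{\mathbb P}$ be the law under which $O$ has its true distribution and $W^n$ has conditional law proportional to $b_n(\cdot|Z_0^n)$. The divergence of the true law of $(W^n,O)$ from $\tilde{\mathbb P}$ is at most $\mathbb EF_n\le K$. This holds because $b_n$ has mass at most one and conditioning reduces entropy.

Let $Q_{\min}$ be the smallest entry of $Q$. Changing one coordinate of $w^n$ changes $b_n$ by a factor of at most $Q_{\min}^{-2}e^{2s\rho_{\max}}$. So under $\tilde{\mathbb P}$, every single-site conditional probability is at least
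$$\eta=Q_{\min}^2e^{-2s\rho_{\max}}/|\mathsf W|.$$

Let $A$ be an event determined by $O$ and by the $W_i$ with $0<|i|<r$. Let $A_k$ be its shift to site $kr$. Take $n=(m+1)r$ and put
$$\Sigma_m=\sum_{k=1}^m1_{A_k}\big(1_{\{W_{kr}=u\}}-\eta\big).$$
Condition on $O$ and on all sites other than $r,2r,\dots,mr$. This determines the $A_k$, and under $\tilde{\mathbb P}$ the partial sums form a submartingale with increments bounded by $1$. Azuma's inequality gives $\tilde{\mathbb P}(\Sigma_m\le-\epsilon m)\le e^{-\epsilon^2m/2}$. By the data processing inequality,
$$\mathbb P(\Sigma_m\le-\epsilon m)\le\frac{2(K+\log2)}{\epsilon^2m}\to0.$$

By stationarity, $\mathbb E\Sigma_m/m=\mathbb P(A,W_0=u)-\eta\mathbb P(A)$. This number is therefore nonnegative. The events $A$ form a generating algebra, so $\mathbb P(W_0=u|W_{\ne0},O)\ge\eta$. The chain rule gives (a).

**Part (b).** Let $O'$ be a conditionally independent copy of $O$ given $W$. The triple $(W,O,O')$ is stationary, and primes denote quantities computed from $O'$. Put
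$$\ell_i=\log\mathbb P(W_i\mid W_{<i},O)+s\rho(W_i,Z_{i-1},Z_i).$$
The difference $\sum_{i=1}^n\ell_i-F_n$ depends only on $W^n$. So $\sum_{i=1}^n(\ell_i-\ell_i')=F_n-F_n'$, which is bounded in $L^1$ by (8). By (F2),
$$\sum_{i=-n}^n(\ell_i-\ell_i')=U_{n+1}-U_{-n}\tag{9}$$
for a stationary integrable sequence $(U_i)$.

Let $\sigma_u$ replace $W_\Lambda$ by $u$ and leave everything else unchanged. The conditional law of $W_\Lambda$ given $(W_{\Lambda^c},O,O')$ is proportional to
$$\frac{\nu_\infty(u)\,\nu'_\infty(u)}{\mathbb P(W_\Lambda=u|W_{\Lambda^c})}.$$
By (a), this law is bounded below by a constant $c>0$. Hence $\mathbb E|g\circ\sigma_u|\le\mathbb E|g|/c$ for every random variable $g$.

This bound has two consequences. First, (9) remains valid after composition with $\sigma_u$. Second,
$$\mathbb E|U_i\circ\sigma_u-U_i\circ\sigma_v|\to0\quad\text{as }|i|\to\infty.\tag{10}$$
To see (10), approximate $U_0$ in $L^1$ by a function of $O$, $O'$ and finitely many source symbols. The distant shifts of that function do not involve $W_\Lambda$.

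When $\Lambda\subset[-n,n]$, the sum $\sum_{i=-n}^n(\ell_i\circ\sigma_u-\ell_i\circ\sigma_v)$ equals the expression for $G_{u,v}$, with $\nu_\infty$ replaced by the law of $W_\Lambda$ given $O$ and $W_{(-\infty,n]\setminus\Lambda}$. By martingale convergence it tends to $G_{u,v}$. So (9) and (10) give $G_{u,v}=G'_{u,v}$ almost surely.

These two variables are conditionally i.i.d. given $W$. Since they are equal, they are a function of $W$. They are also unchanged by the maps $\sigma_u$, so they are a function of $W_{\Lambda^c}$. ∎

## Appendix C: Proof of Lemma VI.2

We first need a form of dithered posterior matching [15], [16]. We include a short proof.

**Lemma C.1.** *There is $c>0$ with the following property. For each $N$ there is a feedback encoder for a uniform point $V\in[0,1)$, with inputs in the support of $p$ and outputs $Y^N$ i.i.d. with law $q$, and an estimate $\hat V(Y^N)$, such that $\mathbb P(|\hat V-V|>e^{-cN})\to0$.*

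*Proof.* Cut $[0,1)$ into intervals of lengths $p(x)$, and let $\chi(v)$ be the label of the interval containing $v$. Put
$$\Psi_y(v)=\int_0^v\frac{P(y|\chi(t))}{q(y)}\,dt.$$
With i.i.d. uniform dithers $\theta_i$ and addition modulo $1$, set
$$V_1=V+\theta_1,\qquad X_i=\chi(V_i),\qquad V_{i+1}=\Psi_{Y_i}(V_i)+\theta_{i+1}.$$
For every fixed $\theta$, the point $V_{i+1}$ is uniform and independent of $Y^i$. So the outputs are i.i.d. with law $q$.

The decoder draws an independent uniform $V'_{N+1}$ and runs the recursion backward. For this it uses the quantile function $\Xi_y$ of $\Psi_y$, extended by $\Xi_y(u+1)=\Xi_y(u)+1$.

The variables $V_{N+1},V'_{N+1},Y_i,\theta_i$ are jointly independent. So the length of the arc from $V_i$ to $V_i'$ is a Markov chain in backward time. It moves from $l$ to $l'=\Xi_Y(u+l)-\Xi_Y(u)$, where $u$ is uniform and $Y\sim q$. Integration over $u$ gives $\mathbb El'=l$.

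For $0<l<1$, the variable $l'$ is not constant. Otherwise every density $P(y|\chi(\cdot))/q(y)$ would be invariant under rotation by $l$. The rows of $P$ are distinct, so $\chi$ would be invariant too. This is impossible, since its level sets are proper arcs.

Let $\psi(l)=\sqrt{l(1-l)}$. The ratio $\mathbb E\psi(l')/\psi(l)$ is continuous on $(0,1)$, and it is less than $1$ by strict concavity. Each $\Xi_y$ is piecewise affine, so at both endpoints the ratio tends to
$$\sum_{x,y}p(x)\sqrt{P(y|x)q(y)}<1.$$
Hence the ratio is at most some $\gamma<1$, and after $N$ steps $\mathbb E\psi\le\gamma^N$.

By Markov's inequality, $\hat V=V_1'-\theta_1$ is within $\gamma^N$ of $V$ on the circle with probability tending to one. Since $V$ is uniform, the same holds on the interval. Finally, fix values of $\theta$ and $V'_{N+1}$ that do at least as well as the average. ∎

For a probability vector $a$, cut $[0,1)$ into consecutive cells of lengths $a(x)$. To *push* $x$ onto $v\in[0,1)$ is to form the point at relative position $v$ in cell $x$. To *pop* is the inverse operation. Pushing a symbol with law $a$ onto an independent uniform point gives a uniform point. Popping a uniform point gives a symbol with law $a$ and an independent uniform remainder.

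Put $\kappa=1+\log(|\mathsf W||\mathsf X|)$, and fix an integer $k\ge(\kappa+2)\max(2/H,1/c)$. The frame has two further parameters, $M$ and $n$. Let $m=\lceil\sqrt n\rceil$.

**Loading.** Stay idle for $kn$ steps. Push $W^{kn}$, with its conditional law given $W_0$, onto a private uniform point. The result $V_1$ is uniform and independent of the outputs so far.

**Rounds $j=1,\dots,M$.** Stay idle for $m$ steps. If the source moves from $v$ to $w$ during these steps, *accept* with probability $(1-\epsilon_m)\pi(w)/Q^m(w|v)$. By aperiodicity, we can choose $\epsilon_m\to0$ so that this number is at most one. On rejection, stay idle for the rest of the frame.

Given everything before these $m$ steps, acceptance has probability $1-\epsilon_m$, and on acceptance the source state has law $\pi$.

On acceptance, relabel the current time as $0$ and run $n$ steps, starting with $V_j$ in a register. At step $i$, pop $X_i$ from the register with the law
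$$a_i=\mu(X_i=\cdot\mid W_0^i,X^{i-1},Y^{i-1}).$$
By induction, the block $(W_0^n,X^n,Y^n)$ has its law under $\mu$, and the final remainder $V_j^*$ is uniform and independent of the block. The pair is independent of the earlier outputs of the frame.

Now push $(W_0^n,X^n)$ onto $V_j^*$ with the law $\mu(\cdot|Y^n)$. The result $V_{j+1}$ is uniform and independent of all outputs so far.

**Flushing.** Send $V_{M+1}$ by Lemma C.1, using $kn$ steps.

The frame has length $T=2kn+M(m+n)$. Given the acceptance decisions, the outputs of each stage are i.i.d. with law $q$ and independent of the earlier outputs. For the rounds this is (M3). So $Y^T$ is i.i.d. with law $q$.

**Accuracy.** In round $j$, the point $V_j$ lies in a cell of length $A=\prod_ia_i(X_i)$. The point $V_{j+1}$ lies in a cell of length $B=\mu(W_0^n,X^n|Y^n)$. Both have relative position $V_j^*$ in their cells. By (M1)–(M3),
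$$\log\frac BA=\log\mathbb P(W_0^n)+\sum_{i=1}^n\log\frac{P(Y_i|X_i)}{q(Y_i)}.$$
The first term is $-nH+o(n)$ in probability. The second is $nC$ plus a martingale with bounded increments, since $D(P_x\|q)=C$ on the support of $p$. Also $\mathbb E[1/A]\le|\mathsf X|^n$ and $\mathbb E[1/B]\le|\mathsf W|^{n+1}|\mathsf X|^n$.

Fix $M$ and let $n\to\infty$. Since $H=C$, with probability tending to one every round is accepted and satisfies
$$A,B\ge e^{-\kappa n},\qquad e^{-n}\le V_j^*\le1-e^{-n},\qquad|\log(B/A)|\le\frac n{2M}.$$
On this event, each point is at least $e^{-(\kappa+1)n}$ from the ends of its cell. By the choice of $k$, with probability tending to one the loaded source symbols determine $V_1$ to within $e^{-(\kappa+2)n}$. The flushing outputs determine $V_{M+1}$ to the same accuracy.

Run the rounds forward from the estimate of $V_1$. Use the true source, and use either the true outputs or the noise maps applied to the guessed inputs. While the estimate stays in the correct cell, all inputs are guessed correctly and the error is multiplied by $B/A$. So the error stays below $e^{-(\kappa+3/2)n}$, and the estimate never leaves the correct cell. This gives (ii) at all non-idle positions of the rounds.

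Likewise, run the rounds backward from the estimate of $V_{M+1}$. Popping with $\mu(\cdot|Y^n)$ recovers $(W_0^n,X^n)$, and hence the laws $a_i$. Pushing the inputs back then estimates $V_j$, with the error multiplied by $A/B$. The same bound applies, which gives (iii) at the same positions.

Property (i) holds at these positions, except for the last $r$ in each round. The fraction of positions with all three properties tends to $M/(M+2k)$. Choose $M$ large, and then $n$ large. ∎
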